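# On Inference With Probabilistic Generating Circuits by Rescaling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Probabilistic generating circuits (PGCs) store a distribution in the coefficients of a polynomial. Harviainen, Peruvemba Ramaswamy, and Koivisto proved that marginal probabilities in a decomposable PGC can be computed in time linear in the circuit size. We give a simpler proof. A marginal probability is a limit of the generating polynomial divided by a power of a parameter $t$. Distributing this division over the nodes leaves no positive power of $t$ in the circuit, so the limit is an ordinary circuit evaluation. Distributing it over the rows and columns of a matrix proves the companion theorem on determinantal PGCs, without expanding the determinant. Both theorems are obtained in full generality.

## 1 INTRODUCTION

A probabilistic model is most useful when its marginal probabilities cost little more to compute than the model costs to read. *Probabilistic generating circuits* (PGCs) [Zhang et al., 2021] make this goal harder to reach, because their probabilities are coefficients of a polynomial rather than its values. The original inference algorithm therefore passes whole univariate polynomials through the circuit.

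Harviainen et al. [2023] showed that this overhead can be avoided. Their main result (Thm 3) is that inference in a *decomposable* PGC of size $m$ takes time $O(m)$. The proof evaluates the circuit in a semiring of coefficient–degree pairs. An induction over subcircuits and restricted queries, with case analyses at both sum and product nodes, then verifies that decoding a pair gives the right coefficient. They also gave a fast algorithm for *determinantal* PGCs (Thm 4). Its separate and longer proof expands the determinant and examines each permutation through nested cases.

We know of no other proofs of these bounds. Agarwal and Bläser [2024] and Broadrick et al. [2024] convert PGCs into probabilistic circuits by substituting ratios for the indeterminates and clearing denominators. This is close to our starting point, but their conversions cost a factor of the number of variables, also for decomposable circuits [Broadrick et al., 2024, Lemma 3].

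In this paper, we derive both theorems from one observation: after a rescaling, the answer to a query follows from the continuity of addition and multiplication. For decomposable circuits, the semiring, the decoding map, and the case analyses disappear. Only an inequality between integers remains to be checked. For determinantal circuits, the argument about permutations is replaced by one identity.

The ingredients have precedents. The integers we attach to nodes are the usual formal degrees, which Harviainen et al. also compute, and our first algorithm produces the same numbers as theirs. Extracting the terms of highest degree by deleting inputs of sum nodes goes back to Jerrum and Snir [1982] for monotone circuits; see also Jukna [2015, Obs. 1]. Scaling rows and columns to expose a leading coefficient of a determinant is the device behind the tight coefficient matrix of Murota [1995]. Our contribution is the short common proof. The time bounds are those of Harviainen et al.

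## 2 PRELIMINARIES

We adopt the model of Zhang et al. [2021] and Harviainen et al. [2023], with arithmetic operations at unit cost. For a statement $E$, we write $[E]$ for $1$ if $E$ is true and $0$ otherwise.

### 2.1 REPRESENTATION

The *probability generating polynomial* (PGP) of binary random variables $X_1,\dots,X_n$ is

$$g=\sum_{S\subseteq\{1,\dots,n\}}c_S\prod_{i\in S}z_i\,,$$

where $c_S$ is the probability that $\{i: X_i=1\}=S$.

A PGC is a directed acyclic graph that computes $g$ at its unique sink $s$. Each leaf is a real constant or an indeterminate $z_i$. Every other node has two children and computes either their product or their weighted sum. The weights are arbitrary reals, and nodes may be shared. The *size* $m$ is the number of edges.

We write $g_v$ for the polynomial computed at node $v$. The *scope* $S_v$ is the set of indices of the indeterminates at or below $v$.

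### 2.2 INFERENCE

A *query* is a pair of disjoint sets $A,B\subseteq\{1,\dots,n\}$, given so that membership can be tested in constant time. It asks for the marginal probability

$$\Pr(A,B):=\sum_{S\supseteq A,\ S\cap B=\emptyset}c_S\,.$$

Fix a query and let $t>0$. For a polynomial $f$, let $f(t)$ denote its value when $z_i=t$ for $i\in A$, $z_i=0$ for $i\in B$, and $z_i=1$ for all other $i$. We use the coefficient formula of Zhang et al. [2021] in the form of a limit.

**Lemma 1.** *For every PGP $g$,*

$$\Pr(A,B)=\lim_{t\to\infty}\frac{g(t)}{t^{|A|}}\,.$$

*Proof.* The ratio equals $\sum_{S\cap B=\emptyset}c_S\,t^{-|A\setminus S|}$, and $t^{-|A\setminus S|}$ tends to $[A\subseteq S]$. □

## 3 INFERENCE BY RESCALING

We will write the ratio in Lemma 1 so that $t$ occurs only in powers $t^e$ with $e\le 0$. Taking the limit then amounts to replacing each $t^e$ by $[e=0]$.

### 3.1 LINEAR-TIME INFERENCE

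**Definition 1.** A PGC is *decomposable* if the two children of every product node have disjoint scopes.

> **Algorithm 1:** Answering a query $(A,B)$ in a decomposable PGC
>
> 1. Compute an integer $d_v$ for each node, children first. It is $1$ at leaves $z_i$ with $i\in A$ and $0$ at other leaves. At a sum node it is the maximum of the children's integers, and at a product node it is their sum.
> 2. At each sum node $v$, multiply the weight of each child $u$ by $[d_u=d_v]$.
> 3. Evaluate the resulting circuit at $z_i=[i\notin B]$, and return its value times $[d_s=|A|]$.

**Theorem 2** (Harviainen et al. [2023, Thm 3])**.** *Given a decomposable PGC of size $m$ and any query, the marginal probability is computable in time $O(m)$.*

*Proof.* We have $d_v\le|A\cap S_v|$ at every node. Indeed, this holds at the leaves and passes from children to parent, since $S_v$ is the union of the children's scopes and the union is disjoint at product nodes. In particular, $d_s\le|A|$.

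Put $h_v:=g_v(t)/t^{d_v}$. At a leaf, $h_v$ does not depend on $t$: it is $[i\notin B]$ at $z_i$ and $c$ at a constant $c$. At a node $v$ with children $u,u'$, dividing the defining equation of $g_v$ by $t^{d_v}$ gives

$$h_v=h_u\,h_{u'}\qquad\text{or}\qquad h_v=w\,t^{d_u-d_v}\,h_u+w'\,t^{d_{u'}-d_v}\,h_{u'}$$

for a product or for a sum with weights $w,w'$, respectively.

Hence $g(t)/t^{|A|}=t^{d_s-|A|}\,h_s$ is built by additions and multiplications from constants and powers $t^e$ with $e\le0$. By continuity, its limit is obtained by replacing each $t^e$ by $[e=0]$. This is exactly what Algorithm 1 computes, in constant time per node. By Lemma 1, the limit is $\Pr(A,B)$. □

The proof never asks whether $d_v$ is the true degree of $g_v(t)$, or whether $g_v$ is a PGP. Negative weights and cancellations therefore need no attention.

As an example, take the circuit

$$0.025\,(1+6z_1)(1+z_2)(2+z_3)-0.05\,z_1z_2$$

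of Harviainen et al., with $A=\{1,3\}$ and $B=\emptyset$. The rescaled circuit reads

$$0.025\,(t^{-1}+6)(1+1)(2t^{-1}+1)-0.05\,t^{-1}.$$

Replacing $t^{-1}$ by $0$ gives $\Pr(X_1=X_3=1)=0.3$.

### 3.2 INFERENCE FOR DETERMINANTAL FORMS

We now rescale a matrix in place of a circuit.

**Definition 2.** Let $P$ be an $r\times r$ matrix with entries

$$p_{ij}=p_{ij0}+\sum_{k\in K_{ij}}p_{ijk}\,y_k\,,\qquad K_{ij}\subseteq\{1,\dots,\ell\},$$

where the coefficients are real. A *line* is a row or a column. The matrix is *scope-disjoint* if, for each $k$, some line contains all positions $(i,j)$ with $k\in K_{ij}$.

Equivalently, any two occurrences of $y_k$ share a line. To see this, note that if two distinct positions lie in one line, a position outside that line cannot share a line with both.

**Definition 3.** A *determinantal PGC* represents a PGP as $g=\det P(f_1,\dots,f_\ell)$, where the *parent* matrix $P$ is scope-disjoint and the *children* $f_1,\dots,f_\ell$ are PGPs with pairwise disjoint scopes $S_1,\dots,S_\ell$.

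Let $T$ bound the time to answer a query in a child, including the time to read the query on that child's scope.

**Theorem 3** (Harviainen et al. [2023, Thm 4])**.** *Given a determinantal PGC with an $r\times r$ parent matrix and $\ell$ children, and any query, the marginal probability is computable in time $O(r^3+r^2\ell+T\ell)$.*

*Proof.* Let $a_k:=|A\cap S_k|$, and let $q_k$ be the answer of $f_k$ to the query $(A\cap S_k,B\cap S_k)$. For the constant terms, put $f_0=q_0=1$ and $a_0=0$. By Lemma 1, $f_k(t)/t^{a_k}\to q_k$.

Assign each $k\ge1$ to one line that contains all occurrences of $y_k$. Let $\alpha_i$ and $\beta_j$ be the sums of $a_k$ over the indices assigned to row $i$ and to column $j$, respectively. Then $a_k\le\alpha_i+\beta_j$ for all $k\in K_{ij}\cup\{0\}$. Since the scopes are disjoint, we also have

$$D:=\sum_i\alpha_i+\sum_j\beta_j=\sum_k a_k\le|A|\,.$$

Dividing each row $i$ by $t^{\alpha_i}$ and each column $j$ by $t^{\beta_j}$ gives

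$$\frac{g(t)}{t^{D}}=\det\Bigg(\sum_{k\in K_{ij}\cup\{0\}}p_{ijk}\,\frac{f_k(t)}{t^{a_k}}\;t^{a_k-\alpha_i-\beta_j}\Bigg)_{i,j}. \tag{1}$$

Multiply by $t^{D-|A|}$ and let $t\to\infty$. By Lemma 1 and continuity,

$$\Pr(A,B)=[D=|A|]\,\det\Bigg(\sum_{k\in K_{ij}\cup\{0\}}p_{ijk}\,q_k\,[a_k=\alpha_i+\beta_j]\Bigg)_{i,j}. \tag{2}$$

Computing all $a_k$ and $q_k$ takes time $O(T\ell)$. Choosing the lines and filling in the real matrix in Eq. (2) takes time $O(r^2(\ell+1))$. Gaussian elimination finds its determinant in time $O(r^3)$. □

For an example, again from Harviainen et al., let $g$ be $1/13$ times the determinant of the left matrix below, with $A=\{1,2,3\}$ and $B=\{4\}$. Assigning $z_1$ to row 1, $z_2$ to column 1, and $z_3$ to row 2 gives $\alpha=(1,1,0,0)$ and $\beta=(1,0,0,0)$. Rescaling and passing to the limit yields

$$\begin{pmatrix} z_1+2z_2 & z_1 & z_1 & -z_1\\ 1+z_2 & -z_3 & z_5 & 0\\ z_2 & 1 & 2 & z_4\\ -z_2 & 0 & z_5 & 0\end{pmatrix}\mapsto\begin{pmatrix}0&1&1&-1\\0&-1&0&0\\1&1&2&0\\-1&0&1&0\end{pmatrix}.$$

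The right matrix has determinant $3$, so $\Pr(A,B)=3/13$.

**Remark 1.** *The two proofs can be combined. Allow a decomposable PGC to contain nodes $v$ that compute $\det P(g_{u_1},\dots,g_{u_\ell})$, where $P$ is a scope-disjoint $r\times r$ matrix and the children $u_k$ have pairwise disjoint scopes. Set $d_v:=\sum_k d_{u_k}$, which preserves $d_v\le|A\cap S_v|$. With $f_k:=g_{u_k}$ and $a_k:=d_{u_k}$, Eq. (1) expresses $h_v$ as a polynomial in the $h_{u_k}$ and nonpositive powers of $t$. The proof of Theorem 2 thus applies, at an additional cost of $O(r^3+r^2\ell)$ for each such node. These nodes may be nested and shared, and their children need not compute PGPs.*

## 4 CONCLUDING REMARKS

We reproved the linear-time inference theorem for decomposable PGCs and its determinantal counterpart by rescaling and taking a limit. In this view, decomposability and scope-disjointness serve the same purpose: they allow the division by $t^{|A|}$ to be distributed so that no positive exponent remains.

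In Theorem 2, decomposability is needed only for the inequality $d_s\le|A|$. Algorithm 1 is therefore correct for any PGC and query that satisfy it. When the inequality fails, the factor $t^{d_s-|A|}$ diverges and the argument does not apply. We leave open whether exact inference is possible in linear time for all PGCs.

## References

Sanyam Agarwal and Markus Bläser. Probabilistic generating circuits – demystified. In *Proceedings of ICML 2024*, volume 235 of *PMLR*, pages 329–342, 2024.

Oliver Broadrick, Honghua Zhang, and Guy Van den Broeck. Polynomial semantics of tractable probabilistic circuits. In *Proceedings of UAI 2024*, 2024. Numbering as in arXiv:2402.09085.

Juha Harviainen, Vaidyanathan Peruvemba Ramaswamy, and Mikko Koivisto. On inference and learning with probabilistic generating circuits. In *Proceedings of UAI 2023*, volume 216 of *PMLR*, pages 829–838, 2023. Numbering as in the submitted version.

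Mark Jerrum and Marc Snir. Some exact complexity results for straight-line computations over semirings. *J. ACM*, 29(3):874–897, 1982.

Stasys Jukna. Lower bounds for tropical circuits and dynamic programs. *Theory Comput. Syst.*, 57(1):160–194, 2015. Numbering as in arXiv:1406.3065.

Kazuo Murota. Computing the degree of determinants via combinatorial relaxation. *SIAM J. Comput.*, 24(4):765–796, 1995.

Honghua Zhang, Brendan Juba, and Guy Van den Broeck. Probabilistic generating circuits. In *Proceedings of ICML 2021*, volume 139 of *PMLR*, pages 12447–12457, 2021.
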